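\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\cale}{\mathcal{E}}
\newcommand{\calf}{\mathcal{F}}
\newcommand{\calh}{\mathcal{H}}
\newcommand{\calw}{\mathcal{W}}
\newcommand{\calx}{\mathcal{X}}
\newcommand{\olN}{\overline{\mathcal{N}}}
\newcommand{\olY}{\overline{\mathcal{Y}}}

\begin{document}

\title{A short proof of the central limit theorem for the log-rank test with coarsened exact matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\it Summary} \
Coarsened exact matching (CEM) allows survival times to be compared between two groups without a model for the treatment assignment. Baba and Yoshida proved that, under the null hypothesis, the weighted log-rank statistic built from CEM converges weakly to a Gaussian process. This paper gives a short proof of their theorem under the same assumptions. We exponentiate the statistic without centering it. A single Taylor expansion then accounts for the matching bias, the variance and the size of the jumps. Imaginary exponents identify the limit, and real exponents control the paths. The proof invokes no central limit theorem and uses neither quadratic variations nor Lenglart's inequality.

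\section{Introduction}

Consider a clinical study on a finite collection $\bbG$ of individuals. Individual $i$ has a covariate $X^i\in\bbR^{\sf d}$, a survival time $T^i>0$ and a censoring time $U^i>0$, and is either treated ($Z^i=1$) or a control ($Z^i=0$). Besides $X^i$ and $Z^i$, one records $T^i\wedge U^i$ and whether $T^i\le U^i$. When the assignment depends on the covariate, the two groups may survive differently even if the treatment has no effect, so the ordinary log-rank test has to be adjusted.

\citet{xie} make this adjustment with inverse probability weights. Matching is a nonparametric alternative: see \citet{iacus} for coarsened exact matching (CEM) and \citet{abadie} for a martingale analysis of matching estimators. \citet{baba} introduce a weighted log-rank statistic based on CEM, for studies with many more controls than treated individuals. Their main result, Theorem 3.1 of that paper, is a functional central limit theorem under the null hypothesis.

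Their proof is the only one known to us. It splits the statistic into two martingales and four drift terms. Two of the drift terms cancel and the other two are estimated. After the predictable covariations have been computed, Lenglart's inequality removes one martingale. For the other, the sum of squared large jumps is compensated in order to check a Lindeberg condition, and the martingale central limit theorem of \citet{rebolledo} is applied. This takes two propositions and seven lemmas, in addition to Rebolledo's theorem. See \citet{whitt} for proofs of limit theorems of that type.

In this paper, we prove the same result from one proposition and one lemma, and the statistic is neither centered nor split into martingale and drift terms. All the asymptotic assumptions are collected in one predictable error process, and the statistic is switched off whenever this error is not small. The exponential compensator of what remains obeys a deterministic estimate, which yields both the finite-dimensional limits and the control of the paths. Beyond measure theory, we use only Doob's maximal inequality, L\'evy's continuity theorem and the elementary approximation theorem for weak convergence.

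The ingredients have the following origins. The exponential martingale is that of \citet{doleans}; see \citet{bremaud} for counting processes. Obtaining characteristic functions from it is the method of \citet{jkm} and \citet{liptser}, presented in Chapter VIII of \citet{js}. Its use for deviation and oscillation bounds is also standard: see \citet{geer} and \citet{leguevel}. The preprint \citet{testmart} uses exponentials of log-rank processes for a different purpose, as test martingales. Finally, the balance of the weights within a cell, the Lipschitz bound on the bias and the bound on the squared control weights are ideas of \citet[Lemmas 7.3--7.6]{baba}. We prove what we need of them in Lemma \ref{lem}, and no result of that paper is assumed.

\section{CEM weights and the log-rank statistic}

We follow the setting of \citet{baba}. Let $\bbA$ be a finite partition of a Borel set $\calx\subset\bbR^{\sf d}$ into Borel sets, called cells. A cell is \emph{matched} if it contains both the covariate of a treated individual and the covariate of a control. For $z\in\{0,1\}$, let $G^z$ consist of those $i$ with $Z^i=z$ whose covariate lies in a matched cell, and call this cell $a^i$. Put $G=G^0\cup G^1$ and $n_1=\#G^1$. We write $x^-=1/x$ for $x\neq0$ and $0^-=0$. A maximum over the empty set is $0$.

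The failure process, the at-risk process and the numbers at risk in a cell $a$ are
\[
N^i_t=1_{\{T^i\le t\wedge U^i\}},\qquad
Y^i_t=1_{\{T^i\wedge U^i\ge t\}},\qquad
R^z_t(a)=\sum_{i\in G^z}1_{\{X^i\in a\}}Y^i_t .
\]
The CEM weights are
\[
w^i_t=\begin{cases}
1 & \text{if } i\in G^1,\\
R^0_t(a^i)^-\,R^1_t(a^i) & \text{if } i\in G^0,\\
0 & \text{if } i\notin G.
\end{cases}
\]
With $\olN^z_t=\sum_{i\in G^z}\int_0^t w^i_s\,dN^i_s$ and $\olY^z_t=\sum_{i\in G^z}w^i_tY^i_t$, the weighted log-rank statistic is
\[
\calw_t=\int_0^t K^n_s\big\{(\olY^1_s)^-\,d\olN^1_s-(\olY^0_s)^-\,d\olN^0_s\big\},
\]
where
\begin{equation}\label{K}
K^n_s=\big\{(\olY^1_0+\olY^0_0)(\olY^1_0\olY^0_0)^-\big\}^{1/2}
(\olY^1_s+\olY^0_s)^-\,\olY^1_s\,\olY^0_s\,W^n_s .
\end{equation}
The weight $W^n$ is locally bounded and predictable for the filtration defined in the next section.

\section{Main result}

We work on a complete probability space and fix a horizon $\tau>0$. Let $\dot N^i_t=1_{\{U^i\le t,\;U^i<T^i\}}$, and let $\calf_t$ be generated by the null sets and the variables $X^i,Z^i,N^i_s,\dot N^i_s$ ($i\in\bbG$, $s\le t$). Martingales and predictability always refer to $(\calf_t)$. The dependence among the variables is restricted as follows.

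\begin{description}
\item[{[C]}]
(i) Given $\calf_0$, the pairs $(T^i,U^i)$, $i\in\bbG$, are independent.\\
(ii) Given $\calf_0$, each $T^i$ is independent of $U^i$.\\
(iii) Given $(X^i,Z^i)$, each $T^i$ is independent of $(X^j,Z^j)_{j\neq i}$.\\
(iv) The conditional law of $T^i$ given $(X^i,Z^i)=(x,z)$ has a regular version $F(\cdot\mid x,z)$ common to all $i$.
\end{description}

The hazard measure is $\Lambda(ds\mid x,z)=F(ds\mid x,z)/F([s,\infty)\mid x,z)$. Limits are taken as an index $n$ tends to infinity. The sets $\bbG$ and $\bbA$ and all the random variables may vary with $n$, while $\calx$ and $\Lambda$ are fixed. Let $d_n=\max_{a\in\bbA}\operatorname{diam}(a)$.

\begin{description}
\item[{[A1]}]
For $x\in\calx$ and $z\in\{0,1\}$, one has $\Lambda(ds\mid x,z)=p(s\mid x,z)\rho(ds)$ on $[0,\tau]$. Here $\rho$ is a finite measure without atoms, $p\ge0$ is bounded, and a constant $L$ satisfies
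\[
|p(s\mid x,z)-p(s\mid y,z)|\le L|x-y|\qquad(s\in[0,\tau],\ x,y\in\calx,\ z\in\{0,1\}).
\]
\item[{[A2]}]
For some bounded Borel function $q$,
\[
\sup_{s\le\tau}\Big|n_1^-\sum_{i\in G^1}Y^i_s\,p(s\mid X^i,1)-q_s\Big|\to^p0 .
\]
\item[{[A3]}]
$P\big(R^0_\tau(a)=0\text{ for some matched cell }a\big)\to0$.
\item[{[A4]}]
$\sup_{s\le\tau}\max_{i\in G^0}w^i_s\to^p0$.
\item[{[A5]}]
$n_1^-\to^p0$ and $n_1^{1/2}d_n\to^p0$.
\item[{[A6]}]
$\sup_{s\le\tau}|W^n_s-W^\infty_s|\to^p0$ for some bounded Borel function $W^\infty$.
\end{description}
The null hypothesis is
\begin{description}
\item[{[H$_0$]}]
$\Lambda(\cdot\mid x,1)=\Lambda(\cdot\mid x,0)$ on $[0,\tau]$ for every $x\in\calx$.
\end{description}

Since $q\ge0$ by [A2] and $\rho$ has no atoms, the function
\[
v(t)=\int_0^t\sigma_s^2\,\rho(ds),\qquad\text{where }\ \sigma_s^2=\tfrac12(W^\infty_s)^2q_s,
\]
is continuous and nondecreasing. Let $\bbW$ be the centered Gaussian process with independent increments whose variance at time $t$ is $v(t)$. It is a Brownian motion run with the clock $v$, so its paths are continuous.

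\begin{theorem}[\citealp{baba}]\label{main}
Under {\rm [C]}, {\rm [A1]--[A6]} and {\rm [H$_0$]}, the statistic $\calw$ converges in distribution to $\bbW$ in the Skorokhod space $D([0,\tau])$.
\end{theorem}

\section{Proof of Theorem \ref{main}}

By [H$_0$], $p(\cdot\mid x,1)$ is a $\rho$-density of the hazard in both groups. Put $p^i_s=p(s\mid X^i,1)$ for $i\in G$, and $p^i_s=0$ otherwise. The function $p(s\mid x,1)$ is Borel in $s$ and continuous in $x$, hence jointly Borel. As $G$ is $\calf_0$-measurable, $p^i$ is predictable. So are the left-continuous adapted processes $Y^i$, $R^z(a)$ and $w^i$.

\begin{proposition}\label{prop}
For any bounded complex-valued predictable processes $h^i$ $(i\in\bbG)$, the process
\[
\cale_t=\exp\bigg(\sum_{i\in G}\int_0^t h^i_s\,dN^i_s-\int_0^t\sum_{i\in G}\big(e^{h^i_s}-1\big)Y^i_sp^i_s\,\rho(ds)\bigg)
\]
is a right-continuous martingale on $[0,\tau]$ with $\cale_0=1$.
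\end{proposition}

A direct proof is given in the Appendix. Define
\[
\kappa=(n_1^-/2)^{1/2},\qquad u^i_s=(2Z^i-1)\,w^i_sY^i_s,\qquad H^i_s=\kappa W^n_su^i_s,
\]
and add up the errors that appear in [A2]--[A6]:
\begin{align*}
\gamma_s={}&\Big|n_1^-\sum_{i\in G^1}Y^i_sp^i_s-q_s\Big|
+1_{\{R^0_s(a)=0\text{ for some matched }a\}}
+\max_{i\in G^0}w^i_s\\
&+\kappa+n_1^{1/2}d_n+|W^n_s-W^\infty_s| .
\end{align*}
The process $\gamma$ is predictable. Since $R^0_s(a)\ge R^0_\tau(a)$, these conditions give
\begin{equation}\label{gamma}
\sup_{s\le\tau}\gamma_s\to^p0 .
\end{equation}

The next lemma involves no probability.

\begin{lemma}\label{lem}
The following hold at every $(s,\omega)$ with $\gamma_s<1$.
\begin{description}
\item[(a)] For $i\in G^z$, $(2z-1)K^n_s(\olY^z_s)^-w^i_sY^i_s=H^i_s$ and $|H^i_s|\le\|W^\infty\|_\infty+1$.
\item[(b)] For each $b>0$ there is a constant $c_b$, independent of $n$, $s$ and $\omega$, such that
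\[
\bigg|\sum_{i\in G}\big(e^{\zeta H^i_s}-1\big)Y^i_sp^i_s-\frac{\zeta^2}{2}\sigma_s^2\bigg|\le c_b\gamma_s
\qquad(\zeta\in\bbC,\ |\zeta|\le b).
\]
\end{description}
\end{lemma}

\begin{proof}
Since $\gamma_s<1$, every matched cell $a$ has $R^0_s(a)>0$ controls at risk, each of weight $R^1_s(a)/R^0_s(a)<1$. Their total weight is $R^1_s(a)$, the same as that of the treated individuals at risk in $a$. Hence
\begin{equation}\label{balance}
\sum_{i\in G:\,a^i=a}u^i_s=0,\qquad
\sum_{i\in G^z}|u^i_s|=\olY^z_s=\olY^1_s\le n_1,\qquad
|u^i_s|\le1 .
\end{equation}

(a) The same count at time $0$ gives $\olY^0_0=\olY^1_0=n_1$, so \eqref{K} reduces to $K^n_s=\kappa W^n_s\olY^1_s$. This proves the identity when $\olY^1_s>0$. When $\olY^1_s=0$, both sides vanish by \eqref{balance}. The bound holds because $\kappa<1$ and $|W^n_s|\le\|W^\infty\|_\infty+1$.

(b) The constants in $O(\cdot)$ below depend only on $b$, $L$ and the bounds of $p$, $q$ and $W^\infty$. The factor $Y^i_s$ can be dropped, because $H^i_s=0$ when $Y^i_s=0$. Taylor's formula and $\sum_{i\in G}|u^i_s|^3\le2n_1$ give
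\[
\sum_{i\in G}\big(e^{\zeta H^i_s}-1\big)p^i_s
=\zeta W^n_s\,\kappa\sum_{i\in G}u^i_sp^i_s
+\frac{\zeta^2}{2}(W^n_s)^2\,\kappa^2\sum_{i\in G}(u^i_s)^2p^i_s
+O(\kappa^3n_1).
\]
The remainder is $O(\gamma_s)$, since $\kappa^2n_1\le1/2$. In the linear term, \eqref{balance} allows us to subtract from $p^i_s$ the value of $p(s\mid\cdot,1)$ at a fixed point of the cell $a^i$. Therefore, by [A1],
\[
\kappa\Big|\sum_{i\in G}u^i_sp^i_s\Big|\le2\kappa n_1Ld_n=\sqrt2\,L\,n_1^{1/2}d_n=O(\gamma_s).
\]
In the quadratic term, $\sum_{i\in G^0}(u^i_s)^2\le n_1\max_{i\in G^0}w^i_s$ by \eqref{balance}, so that
\[
\kappa^2\sum_{i\in G}(u^i_s)^2p^i_s
=\frac{n_1^-}{2}\sum_{i\in G^1}Y^i_sp^i_s+O\Big(\max_{i\in G^0}w^i_s\Big)
=\frac{q_s}{2}+O(\gamma_s).
\]
Together with $(W^n_s)^2=(W^\infty_s)^2+O(\gamma_s)$, this proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{gamma}, there are numbers $\epsilon_n\in(0,1)$ with $\epsilon_n\to0$, and events $\Omega_n$ with $P(\Omega_n)\to1$, such that $\gamma_s\le\epsilon_n$ for all $s\le\tau$ on $\Omega_n$. Set
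\[
J_s=1_{\{\gamma_s\le\epsilon_n\}},\qquad S_t=\sum_{i\in G}\int_0^tJ_sH^i_s\,dN^i_s .
\]
The processes $JH^i$ are predictable, and bounded by Lemma \ref{lem} (a). Since $dN^i=Y^i\,dN^i$, the same lemma shows that $S=\calw$ on $\Omega_n$. It is therefore enough to prove $S\to^d\bbW$.

Let $f\colon[0,\tau]\to\bbC$ be a step function with $|f|\le b$. Proposition \ref{prop} with $h^i=fJH^i$ gives a martingale of mean one,
\[
\cale^f_t=\exp\Big(\int_0^tf\,dS-C^f_t\Big),\qquad
C^f_t=\int_0^tJ_s\sum_{i\in G}\big(e^{f(s)H^i_s}-1\big)Y^i_sp^i_s\,\rho(ds).
\]
By Lemma \ref{lem} (b), for every $\omega$ and every $t\le\tau$,
\begin{equation}\label{key}
\Big|C^f_t-\frac12\int_0^tf^2J\,dv\Big|\le c_b\,\rho([0,\tau])\,\epsilon_n .
\end{equation}

Let $V=\tau+v(\tau)$. Fix an integer $m\ge1$, and define $0=t_0<\dots<t_m=\tau$ by $t_k+v(t_k)=kV/m$. Both $t$ and $v(t)$ increase by at most $V/m$ between consecutive grid points. For $x\in D([0,\tau])$, let $\pi_mx$ be the step function equal to $x_{t_{k-1}}$ on $[t_{k-1},t_k)$ and to $x_\tau$ at $\tau$.

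\medskip
\noindent\emph{Imaginary exponents.}
Take $f=\sqrt{-1}\,g$, where $g=\sum_k\theta_k1_{[0,t_k]}$ with $\theta_k\in\bbR$. Then $\int_0^\tau g\,dS=\sum_k\theta_kS_{t_k}$, and $\alpha=\int_0^\tau g^2\,dv$ is the variance of $\sum_k\theta_k\bbW_{t_k}$. By \eqref{key}, $C^f_\tau$ is bounded uniformly in $n$ and $\omega$. Moreover $C^f_\tau\to^p-\alpha/2$, since $J\equiv1$ on $\Omega_n$. From $E[\cale^f_\tau]=1$ and bounded convergence,
\[
\Big|e^{\alpha/2}E\big[e^{\sqrt{-1}\sum_k\theta_kS_{t_k}}\big]-1\Big|\le E\big|e^{\alpha/2}-e^{-C^f_\tau}\big|\to0 .
\]
Thus $(S_{t_k})_k\to^d(\bbW_{t_k})_k$ by L\'evy's theorem, and so $\pi_mS\to^d\pi_m\bbW$ as $n\to\infty$.

\medskip
\noindent\emph{Real exponents.}
Take $f=\pm\sqrt m\,1_{(t_{k-1},t_k]}$, so that $\int_0^\tau f^2\,dv\le V$. For all large $n$, \eqref{key} gives $C^f_t\le V$ everywhere, and hence
\[
\cale^f_t\ge\exp\big(\pm\sqrt m\,(S_t-S_{t_{k-1}})-V\big)\qquad(t_{k-1}\le t\le t_k).
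\]
Applying Doob's inequality to these $2m$ positive martingales, we obtain, for each $\eta>0$,
\[
\limsup_{n\to\infty}P\big(\|S-\pi_mS\|_\infty>\eta\big)\le2m\,e^{V-\eta\sqrt m}.
\]

As $m\to\infty$, this bound tends to $0$, and $\pi_m\bbW\to\bbW$ uniformly because $\bbW$ is continuous. The Skorokhod distance is at most the uniform distance, so Theorem \ref{standard} (c) yields $S\to^d\bbW$.
\end{proof}

\section{Appendix}

The first half of the following proof is the classical computation of the compensator of a censored failure time: see Chapter 1 of \citet{fleming} and Proposition 7.1 of \citet{baba}.

\begin{proof}[Proof of Proposition \ref{prop}]
Fix $i\in\bbG$. Let $\calh$ be generated by $\calf_0$, all the $U^j$, and the $T^j$ with $j\neq i$. By [C] (i) and (ii), $T^i$ is independent of $\calh$ given $\calf_0$. By [C] (iii) and (iv), its conditional law given $\calh$ is therefore $F^i=F(\cdot\mid X^i,Z^i)$. On $\{i\in G\}$, the definition of the hazard gives
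\begin{equation}\label{hazard}
F^i(dr)=F^i([r,\infty))\,p^i_r\,\rho(dr)\qquad\text{on }[0,\tau].
\end{equation}
This measure has no atoms, and $T^j$ is $\calh$-measurable for $j\ne i$. Hence $P(i\in G,\ T^i=T^j\le\tau)=0$. Almost surely, then, no two members of $G$ fail at the same time in $[0,\tau]$.

Next we check that
\[
M^i_t=1_{\{i\in G\}}\Big(N^i_t-\int_0^tY^i_rp^i_r\,\rho(dr)\Big)
\]
is a martingale. Let $s<t\le\tau$, and let $B\in\calf_s$ be contained in $\{i\in G\}$. On $\{T^i>s\}$ we have $N^i_r=0$ and $\dot N^i_r=1_{\{U^i\le r\}}$ for $r\le s$, and the other generators of $\calf_s$ are $\calh$-measurable. So $B$ coincides on $\{T^i>s\}$ with some $B'\in\calh$, which we may take inside $\{i\in G\}$. Outside $\{T^i>s\}$, both $N^i_t-N^i_s$ and $Y^i_r$ ($r>s$) vanish. Conditioning on $\calh$ and using \eqref{hazard}, we find
\begin{align*}
E\big[1_B(N^i_t-N^i_s)\big]
&=E\Big[1_{B'}\int_{(s,t]}1_{\{r\le U^i\}}\,F^i([r,\infty))\,p^i_r\,\rho(dr)\Big]\\
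&=E\Big[1_B\int_{(s,t]}Y^i_rp^i_r\,\rho(dr)\Big],
\end{align*}
as required. The total variation of $M^i$ is at most $1+\|p\|_\infty\rho([0,\tau])$. Consequently the Stieltjes integral $\int_0^\cdot\varphi\,dM^i$ is a martingale for every bounded predictable $\varphi$. Indeed, this is immediate for $\varphi=1_B1_{(s,t]}$ with $B\in\calf_s$, and it extends by the monotone class theorem.

Between failures, the exponent of $\cale$ is continuous and of finite variation, so the ordinary chain rule applies. When $N^i$ with $i\in G$ jumps at time $s$, $\cale$ is multiplied by $e^{h^i_s}$, since there are no ties. Thus, almost surely,
\[
\cale_t=1+\sum_{i\in\bbG}\int_0^t\cale_{s-}\big(e^{h^i_s}-1\big)\,dM^i_s\qquad(t\le\tau).
\]
For fixed $n$, $\cale$ is bounded, because $\bbG$ and $\rho$ are finite and $h^i$, $p^i$ and $N^i$ are bounded. The integrands are therefore bounded and predictable, and $\cale$ is a martingale.
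\end{proof}

We close with the three textbook results used in the proof of Theorem \ref{main}. They are Doob's maximal inequality, L\'evy's continuity theorem, and Theorem 3.2 of \citet{billingsley}.

\begin{theorem}\label{standard}
\leavevmode
\begin{description}
\item[(a)] A nonnegative right-continuous martingale $\cale$ on $[0,\tau]$ with $\cale_0=1$ satisfies $P(\sup_{t\le\tau}\cale_t\ge c)\le1/c$ for all $c>0$.
\item[(b)] Random vectors $\xi_n$ converge in distribution to a random vector $\xi$ if their characteristic functions converge pointwise to that of $\xi$.
\item[(c)] Let $\xi_n$, $\xi^m_n$, $\xi^m$ and $\xi$ be random elements of a separable metric space, with $\xi_n$ and $\xi^m_n$ defined on the same probability space. Suppose that $\xi^m_n\to^d\xi^m$ as $n\to\infty$ for each $m$, that $\xi^m\to^d\xi$ as $m\to\infty$, and that
\[
\lim_{m\to\infty}\limsup_{n\to\infty}P\big(\operatorname{dist}(\xi^m_n,\xi_n)>\eta\big)=0\qquad\text{for all }\eta>0 .
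\]
Then $\xi_n\to^d\xi$.
\end{description}
\end{theorem}

\end{document}
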